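# Leave-One-Out Can Be a Lottery: When Late Training Windows Find Flipped Labels and Retraining Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence estimators are judged by their agreement with leave-one-out (LOO) retraining. Yet Xu and Wu observed that, for neural networks, last-epoch influence finds more flipped labels than LOO itself. We prove that the fault can lie with the ground truth. Our setting has $N$ samples whose inputs carry isotropic Gaussian noise of norm about $R$, in units of the signal.

1. Take any rotation-equivariant learner and a test loss in $[0,1]$. Suppose the test loss has variance $V\ge4/R^2$ when the data are resampled and the initialization is rotated. Then the correlation between LOO and label corruption is $O(|\mathcal E'|/\sqrt{V\min\{N,R^2\}})$, where $\mathcal E'$ is the slope of the expected test loss in the flip rate.
2. Take a two-layer quadratic network trained by gradient flow from small initialization on a high-dimensional XOR-type mixture, before memorization. We give an explicit formula for the influence of every sample in every time window.
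3. In that model, a late window identifies all flipped labels from four clean test points, while exact LOO can be at chance. With dimension and sample size polynomial in $R$, the late window succeeds after training time $O(\log R)$. At flip rate $1/R$, LOO needs time $R^{1/2\pm o(1)}$. At a fixed flip rate, a vanishing shift of the test set keeps LOO at chance over any prescribed polynomial horizon.

## I. Introduction

Measures of sample influence are usually validated against LOO retraining and then used to find corrupted labels [1]–[3]. The experiments of Xu and Wu [1] with their Dynamic Influence Tracker (DIT) suggest that these two goals conflict. They compared last-epoch DIT with exact LOO in eight neural network settings, and the last epoch found more flipped labels on average in all eight. It did so in none of their four logistic regression settings. The gaps are modest, but an error bound cannot explain them, since it only controls the distance to retraining.

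This observation raises two questions:

*1) When does exact retraining fail to reveal which samples are corrupted?*

*2) Can discarding most of the training trajectory repair the failure?*

Three difficulties arise. First, the original and retrained runs share their random seed, so the failure cannot be blamed on independent training noise. Second, the effect of one sample must be followed through an unstable phase of non-convex training. Third, showing that a ranking is uninformative requires the distribution of the scores, and an upper bound on them is not enough.

We identify a mechanism that answers both questions. At initialization, a neuron responds about $R$ times more strongly to the noise in an input than to its signal. Each sample therefore gives the signal weights a random kick that is much larger than the push dictated by its label. The kicks nearly cancel over the dataset, so learning succeeds. Deleting one sample exposes its kick, which feature learning then amplifies. A window that starts after this phase does not contain the kick.

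Our contributions are as follows.

- **An architecture-independent limit on LOO (Theorem 1).** For rotation-equivariant learners with Gaussian input noise and bounded test loss, variation between runs forces variation between the LOO scores of samples. No smoothness, convexity or convergence is assumed.
- **An influence formula for all windows (Theorem 2).** For the quadratic network of Section IV, one formula describes both exact deletion and its DIT linearization.
- **A separation with a threshold (Theorem 3).** In the same model, late windows detect flips perfectly. LOO passes from chance to perfect detection at a threshold that we locate up to a factor $\sqrt{\log N}$.

## II. Preliminaries

**Definition 1 (Noisy data).** The training samples $z_i=(x_i,y_i)$, $i\le N$, are i.i.d. with
$$x_i=s_i+\xi_i,\qquad y_i=(1-2c_i)\,y_i^*.$$
The signal $s_i\in\mathbb R^d$ and true label $y_i^*\in\{\pm1\}$ have any joint law with $\mathbb E[s_is_i^\top]\preceq I$. The noise $\xi_i\sim\mathcal N(0,\sigma^2I_d)$ and the flip indicator $c_i\sim\mathrm{Bernoulli}(\rho)$ are independent of these and of each other. We write $R=\sigma\sqrt d$.

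**Definition 2 (Window influence).** Let training end at time $T$, and let $I=[t_1,t_2]\subseteq[0,T]$. Multiply the gradient of sample $j$ by $w_j(t)=1-\eta\mathbf 1_I(t)$, keep all other weights equal to one, and keep the seed fixed. With $L(\eta)$ the resulting test loss at time $T$, set
$$\Delta_j^I=L(1)-L(0),\qquad Q_j^I=\frac{dL}{d\eta}(0).$$
The LOO score is $\Delta_j=\Delta_j^{[0,T]}$.

The score $Q_j^{[0,T]}$ is full-training DIT with the test loss query. The score $Q_j^{[t_1,T]}$ is obtained by stopping the backward pass at $t_1$, as in the checkpoint implementation of DIT [1, Algorithm 4]. The main definition in [1] instead subtracts two full-training scores. Remark 3 explains why the distinction matters.

**Definition 3 (Detection).** Along a sequence of problems, a score is *exact* if, with probability tending to one, every flipped sample scores below every clean sample. It is *at chance* if the Kolmogorov distance between its empirical distributions on flipped and on clean samples tends to zero in probability.

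For a score at chance, every threshold flags asymptotically the same fraction of both groups.

## III. Noise in Leave-One-Out Influence

### A. Problem Formulation

The learner receives the data and an independent seed $(W^0,\omega)$. Here $W^0$ is the initial first-layer matrix and $\omega$ contains all other randomness. We assume:

- **(A1) Isotropic initialization.** $W^0$ is independent of $\omega$, and $W^0O$ has the law of $W^0$ for every $O\in SO(d)$.
- **(A2) Equivariance.** Training from $W^0O$ on inputs $x_i$ and predicting at $x$ gives the same result as training from $W^0$ on inputs $Ox_i$ and predicting at $Ox$.
- **(A3) Bounded test loss.** The test loss of a predictor $f$ is $L=\mathbb E\,\ell(f(s_0+\xi_0),y_0)$, with $0\le\ell\le1$. The pair $(s_0,y_0)$ has any fixed law with $\mathbb E[s_0s_0^\top]\preceq I$, and $\xi_0\sim\mathcal N(0,\sigma^2I_d)$ is independent of it.

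Assumptions (A1) and (A2) hold for SGD, with or without momentum and weight decay, on any network that reads its input through a fully connected layer with i.i.d. centered Gaussian initial weights [15], [16]. Depth, activations, step sizes and training time are arbitrary.

Let $L(D,W^0,\omega)$ be the test loss after training on $D$, and let $O$ be uniform on $SO(d)$. Define
$$V=\mathbb E_{W^0,\omega}\operatorname{Var}_{D,O}L(D,W^0O,\omega),\qquad \mathcal E(\rho)=\mathbb E L .$$

### B. Correlation Bound

**Theorem 1.** *Assume (A1)–(A3), $d\ge2$, $0<\rho<1$ and $V\ge4/R^2$. Let $J$ be an independent uniform index in $\{1,\dots,N\}$. Then*
$$\operatorname{Var}(N\Delta_J)\ge\frac{V\min\{N,R^2\}}{18},\qquad \operatorname{Corr}(\Delta_J,c_J)^2\le\frac{18\,\rho(1-\rho)\,\mathcal E'(\rho)^2}{V\min\{N,R^2\}}.$$
*The variance bound also holds for the expected conditional variance given $J$, the seed and all the other samples.*

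The proof is in Appendix A. Rotating the initialization is equivalent to rotating the data. Hence a learner that is sensitive to the orientation of its seed must be sensitive to the noise in individual samples.

**Remark 1.** Accurate estimators inherit the bound. If a score has correlation at least $1-\gamma$ with $\Delta_J$, the two standardized variables are within $\sqrt{2\gamma}$ in $L^2$. Their correlations with $c_J$ then differ by at most $\sqrt{2\gamma}$.

Theorem 1 concerns second moments, which rare runs could dominate. To obtain conclusions about rankings within a typical run, we next solve a model.

## IV. Influence in Time Windows

### A. Problem Formulation

Give axes $1,2$ the label $+1$ and axes $3,4$ the label $-1$. Let $\bar k$ be the other axis with the same label as $k$.

- **(B1) Training data.** The signal is uniform on $\{\pm e_1,\dots,\pm e_4\}$, and the true label is the label of its axis. Also $R\ge1$ and $0<\rho\le1/5$.
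- **(B2) Test data.** There are $M$ clean test points with independent noise as in Definition 1. For each $k$, exactly $M/4$ of them have signal $\pm(e_k+\zeta e_{\bar k})$ and the label of axis $k$. The shift $\zeta$ lies in $[0,1]$ and may be zero. The test loss is their average logistic loss.
- **(B3) Training.** The network is $f(x)=\|W_+x\|^2-\|W_-x\|^2$, with $W_\pm\in\mathbb R^{m\times d}$ and $m\ge2$. It follows the gradient flow of $\frac1N\sum_iw_i(t)\log(1+e^{-y_if(x_i)})$ until time $T\ge1$.
- **(B4) Initialization.** The initial weights are i.i.d. $\mathcal N(0,\alpha^2)$, with $0<\alpha\le1/N$.

Both classes have mean zero, as in XOR. All parameters may vary along a sequence. Put
$$\varepsilon=\frac R{\sqrt N}+\frac{R^3}{\sqrt d},\qquad \Gamma=T+m+\log\frac M\alpha .$$

### B. The Influence Formula

Let $p(a)=1/(1+e^a)$. The margins will follow the equation
$$\dot a=a\,(p(a)-\rho).\tag{1}$$
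Let $a(t)$ be the solution with $a(0)=m\alpha^2$, and let $r(t)=p(a(t))-\rho$.

The *own block* of axis $k$ is $W_+$ or $W_-$, according to its label. Write the initial $k$-th column of that block as $\sqrt{a_k(0)}\,n_k$, with $\|n_k\|=1$. Let $a_k(t)$ solve (1) from $a_k(0)$, and let $r_k(t)=p(a_k(t))-\rho$. The test set enters through
$$u_k=\sqrt{a_k(T)}\,n_k+\zeta\sqrt{a_{\bar k}(T)}\,n_{\bar k},\qquad q_k=\tfrac12p(\|u_k\|^2)\,u_k+\tfrac\zeta2p(\|u_{\bar k}\|^2)\,u_{\bar k}.$$
Let $q_k^\parallel$ and $q_k^\perp$ be the components of $q_k$ parallel and orthogonal to $n_k$.

**Theorem 2.** *There is an absolute constant $K\ge1$ with the following property. Assume (B1)–(B4) and $\varepsilon\Gamma^K\to0$. Then there are i.i.d. vectors $\chi_j\sim\mathcal N(0,I_m)$, independent of the initialization, the axes and the flips, such that the following holds with probability tending to one.*

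*For every sample $j$, with axis $k$, and every window $I=[t_1,t_2]\subseteq[0,T]$, both $N\Delta_j^I$ and $NQ_j^I$ equal*
$$2\sqrt{a_k(T)}\int_I\big(p(a_k(t))-c_j\big)\Big\langle \frac{r_k(T)}{r_k(t)}\,q_k^\parallel+q_k^\perp,\ \ n_k+\frac{\alpha R}{\sqrt{a_k(t)}}\,\chi_j\Big\rangle\,dt\tag{2}$$
*up to an error of at most $\varepsilon\Gamma^K\big(1+\alpha R/\sqrt{a(t_1)}\big)$.*

The proof is in Appendix B. In (2), the term with $n_k$ carries the information about the label. The term with $\chi_j$ is the lottery: $\chi_j$ is the normalized response of the initial weights to the noise in $x_j$. Its coefficient starts at about $R/\sqrt m$ and decays exponentially while the features are learned.

## V. Flipped Label Detection

Define the learning time $t_*$ by $a(t_*)=1$. It is of order $\log(1/\alpha)$. Over the whole run, the sizes of the informative term and the lottery term are
$$G=\int_0^T\frac{r(T)}{r(t)}\,dt,\qquad H=\frac R{\sqrt m}\,\big(r(T)+\zeta\big).$$

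**Theorem 3.** *Assume (B1)–(B4), $T\ge t_*+1$, $\rho N\to\infty$, $\zeta\log\Gamma\to0$, and*
$$\varepsilon\,\Gamma^{K+4}\min\Big\{R,\frac1{r(T)+\zeta}\Big\}\to0.\tag{3}$$
*The following statements hold for both $\Delta$ and $Q$.*

*(a) With probability tending to one, for every $t_1\in[t_*,T-1]$, the score of the window $[t_1,T]$ is negative on all flipped samples and positive on all clean samples.*

*(b) If $G/H\to0$, the score of $[0,t_2]$ is at chance for any deterministic $t_2\in[1,T]$. In particular, LOO and full-training DIT are at chance.*

*(c) If $G/(H\sqrt{\log N})\to\infty$, LOO and full-training DIT are exact.*

**Corollary 4.** *Fix $m\ge2$, $A\ge1$, $\gamma\in(0,1/6)$ and an integer $B>8+2A(K+4)$. In (B1)–(B4), let $R\to\infty$ through integers, with $N=d=R^B$, $\alpha=1/N$, $M=4$ and $t_*+1\le T\le R^A$. Then $t_*=\Theta(\log R)$. In each row below, the window $[T-1,T]$ is exact, and LOO behaves as shown. Here $\lambda=\rho(1-\rho)\log\frac{1-\rho}\rho$.*

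| Flip rate | Test shift | LOO is at chance if | LOO is exact if |
|---|---|---|---|
| fixed $\rho$ | $\zeta=0$ | $T-t_*\le(1-\gamma)\lambda^{-1}\log R$ | $T-t_*\ge(1+\gamma)\lambda^{-1}\log R$ |
| $\rho=1/R$ | $\zeta=0$ | $T\le R^{1/2-\gamma}$ | $T\ge R^{1/2+\gamma}$ |
| fixed $\rho$ | $\zeta=R^{-1/2}$ | always in this range | never in this range |

Both results are proved in Appendix C. The lottery has two effects. It changes *when* a feature is learned, which is forgotten as the loss flattens. It also changes *which neurons* represent the feature, which persists and is visible to a shifted test set.

**Remark 2.** The separation does not need a large power of $R$ samples. Take $T=t_*+1$, $\alpha=1/N$, $\zeta=0$, and fixed $m,M,\rho$. Then $\Gamma$ and $G$ have order $\log N$, and $H$ has order $R$. Parts (a) and (b) apply whenever $d\ge NR^4$ and $\log N\ll R\le\sqrt N/\log^{K+5}N$.

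**Remark 3.** Subtracting the full-training scores at two horizons leaves a lottery term, with the difference of the two coefficients in (2). It is stopping the backward pass that removes the term. Early-window and full-training scores share the term, while late-window scores lack it. This agrees qualitatively with the weak early–late correlations in [1].

**Remark 4.** The horizons covered here end before the flipped labels are memorized, so the training losses also reveal the flips. LOO fails even though the information is plainly present in the trained network.

## VI. Related Works

Influence functions [2] and trajectory methods [1], [3]–[5] approximate retraining, and recent work studies or improves their fidelity [6], [7]. Hara et al. [3] already considered tracing back only the last epoch for data cleansing. Our results concern the target of these approximations, so better fidelity does not avoid them.

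The sensitivity of LOO to training randomness has been documented empirically [8], [9]. Bae et al. [10] showed that practical influence functions track a proximal counterfactual more closely than LOO, and Li et al. [11] study the choice of counterfactual. Lee et al. [14] relate changes in influence to stages of learning.

The closest theoretical criticisms of LOO come from data valuation. Kwon and Zou [12] argue that marginal contributions to large subsets have a poor signal-to-noise ratio. Wang and Jia [13] study the robustness of rankings to perturbed utility values. In our setting, utilities are evaluated exactly and the two runs share their seed. To our knowledge, neither the bound of Theorem 1 nor a separation between late windows and exact retraining has been proved before.

Our proofs draw on known ideas. Equivariance was used for sample complexity lower bounds in [15], [16]. We combine it with a Cramér–Rao type argument and two classical variance inequalities. Noisy XOR mixtures are studied in [17], [18], and the amplification of small initial overlaps in [17], [19], [20].

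## VII. Conclusion

Exact retraining can be the wrong benchmark for data cleansing. For equivariant learners with strong isotropic input noise, variation between runs limits the correlation of LOO with label corruption. In a solvable feature-learning model, this failure extends to the whole ranking, and restricting influence to a late window removes it.

Theorem 1 does not cover convolutional first layers or coordinatewise optimizers such as Adam. The ranking results are proved only under (B1)–(B4). Whether this mechanism causes the particular gaps measured in [1] remains an empirical question.

## Appendix A. Proof of the Correlation Bound

We use two classical inequalities. The Efron–Stein inequality [21, Theorem 3.1] states that $\operatorname{Var}L\le\sum_i\mathbb E\operatorname{Var}(L\mid z_{-i})$ for a square-integrable function of independent variables $z_i$.

The second is the Poincaré inequality on $SO(d)$. For a $C^1$ function $F$ on $d\times d$ matrices and uniform $O$,
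$$\operatorname{Var}F(O)\le\frac2{d-1}\,\mathbb E\|\nabla F(O)\|_F^2.\tag{4}$$
To check the constant, let $X_{ab}$ be differentiation along $(e_ae_b^\top-e_be_a^\top)O$. By the Casimir formula [22], the operator $-\sum_{a<b}X_{ab}^2$ has eigenvalues $\sum_i\lambda_i(\lambda_i+d-2i)$, indexed by integer highest weights. The smallest nonzero one is $d-1$. The directions are orthogonal with squared norm $2$, so $\sum_{a<b}(X_{ab}F)^2\le2\|\nabla F\|_F^2$. This gives (4).

**Step 1: Moving the rotation to the data.** Fix $(W^0,\omega)$. For the run started at $W^0O$, put
$$F(O)=\mathbb E_DL,\qquad v_i(O)=\mathbb E_D\operatorname{Var}(L\mid z_{-i}),\qquad v(O)=\frac1N\sum_iv_i(O).$$
By (A2) and rotation invariance of the noise, these quantities are unchanged if we start at $W^0$ and use the inputs $Os_i+\xi_i$ for $i=0,\dots,N$. Index $0$ is the test point. This description defines $F$ for every matrix in place of $O$.

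Since $\ell$ is bounded and $\mathbb E\|s_i\|<\infty$, we may differentiate the Gaussian densities. Thus $F$ is $C^1$, and
$$\nabla F(O)=\sigma^{-2}\sum_{i=0}^N\mathbb E[\ell\,\xi_is_i^\top].$$

**Step 2: Bounding the gradient.** If $\|U\|_F=1$, then $\mathbb E(\xi_i^\top Us_i)^2\le\sigma^2$. By Cauchy–Schwarz, every square-integrable $Y$ therefore satisfies
$$\|\mathbb E[Y\xi_is_i^\top]\|_F\le\sigma(\mathbb EY^2)^{1/2}.$$

For $i=0$ we may replace $\ell$ by $\ell-\frac12$. For $i\ge1$, averaging over the test point replaces $\ell$ by $L$. We may then subtract $\mathbb E[L\mid z_{-i}]$, which is independent of $(s_i,\xi_i)$. Hence
$$\|\nabla F(O)\|_F^2\le\sigma^{-2}\Big(\frac12+\sum_{i=1}^N\sqrt{v_i(O)}\Big)^2\le\sigma^{-2}\Big(\frac12+2N^2v(O)\Big).$$

**Step 3: Combining the variances.** Let $\bar v$ be the mean of $v(O)$ over $O$ and the seed. Apply Efron–Stein to the data and (4) to the rotation. Since $(d-1)\sigma^2\ge R^2/2$, the law of total variance gives
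$$V\le N\bar v+\frac2{R^2}+\frac{8N^2}{R^2}\,\bar v\le\frac V2+\frac{9N^2\bar v}{\min\{N,R^2\}}.$$

The run without sample $j$ does not depend on $z_j$. Given the seed and $z_{-j}$, the variables $\Delta_j$ and $L$ therefore have the same variance. By (A1), $\bar v$ is the expected conditional variance of $\Delta_J$, which is at most $\operatorname{Var}\Delta_J$. This proves both variance claims.

**Step 4: The covariance.** The run without $j$ is also independent of $c_j$, so
$$\operatorname{Cov}(\Delta_j,c_j)=-\rho(1-\rho)\big(\mathbb E[L\mid c_j=1]-\mathbb E[L\mid c_j=0]\big).$$
Differentiating the product law of the flips shows that the differences in parentheses sum to $\mathcal E'(\rho)$. Thus $\operatorname{Cov}(N\Delta_J,c_J)=-\rho(1-\rho)\mathcal E'(\rho)$. Squaring and dividing by the two variances completes the proof. ∎

## Appendix B. Proof of the Influence Formula

We write $\tilde O(Y)$ for a quantity of norm at most $\Gamma^CY$, with $C$ absolute. These exponents do not depend on $K$, which is chosen last. In particular, $\tilde O(\sqrt\varepsilon)\to0$. Factors of $T$ are absorbed because $T\le\Gamma$.

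Let $\nu=\alpha R$ and $b(t)=\sqrt{a(t)}$. The function $b$ is increasing, and $\dot a\le ae^{-a}\le1$. With (B4), this gives
$$\alpha\le b=\tilde O(1),\qquad b+\nu\le2Rb,\qquad R\nu\le R^2/N\le\varepsilon.\tag{5}$$

**Step 1: Equations and initial conditions.** The network is even in $x$. After changing the signs of inputs, we may assume that every signal has a plus sign. The noise remains Gaussian and independent of everything else.

Stack $W_+$ and $W_-$ into $W$. Let $S_k=\operatorname{diag}(I_m,-I_m)$ for $k=1,2$, and let $S_k$ be its negative for $k=3,4$. We view $n_k,u_k,q_k$ as vectors in the own block of $\mathbb R^{2m}$, where $S_k$ is the identity. For a sample with axis $k$ and flip indicator $c$, the negative loss gradient with respect to $h=Wx$ is
$$\mu_{k,c}(h)=2\big(p(h^\top S_kh)-c\big)S_kh .$$

Put $\beta_k=We_k$, and put $o_i=W\xi_i$ for every training or test point. For a training sample $l$ with axis $k_l$, put $h_l=\beta_{k_l}+o_l$ and $\mu_l=w_l\,\mu_{k_l,c_l}(h_l)$. Put $\mu_i=0$ for test points. The flow is $\dot W=\frac1N\sum_l\mu_lx_l^\top$. It exists for all time because $\|\mu_l\|\le2\|h_l\|$. It implies
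$$\dot\beta_k=\frac1N\sum_{l:k_l=k}\mu_l+\frac1N\sum_lE_{kl}\,\mu_l,\qquad \dot o_i=\frac{R^2}N\mu_i+\frac1N\sum_lE'_{il}\,\mu_l,\tag{6}$$
where $E_{kl}=\langle\xi_l,e_k\rangle$ and $E'_{il}=\langle x_l,\xi_i\rangle-R^2\mathbf 1_{i=l}$.

Group the training samples by $(k,c)$. Let $\pi_{k,c}$ be the fraction of samples in a group, and let $\bar o_{k,c}=\frac1N\sum_{l\in(k,c)}o_l$. With $Z$ the initial own block of sample $j$, define
$$\chi_j=\sigma^{-1}(ZZ^\top)^{-1/2}Z\xi_j .$$
Given the initialization, axes and flips, these vectors are i.i.d. standard Gaussian.

Gaussian, chi-square and binomial tail bounds give the following with probability tending to one. The union bounds are covered by $\log(NM)\le\Gamma$.

- All $E_{kl}$ and $E'_{il}$ are $\tilde O(R^2/\sqrt d)$, hence $\tilde O(\varepsilon/R)$.
- $\pi_{k,1}=\rho/4+\tilde O(\varepsilon)$ and $\pi_{k,0}=(1-\rho)/4+\tilde O(\varepsilon)$.
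- $\beta_k(0)=\tilde O(\alpha)$ and $a_k(0)\ge\alpha^2/\Gamma$.
- $o_i(0)=\tilde O(\nu)$ and $\bar o_{k,c}(0)=\tilde O(\nu/\sqrt N)=\tilde O(\varepsilon\alpha)$.
- $\chi_j=\tilde O(1)$ and $ZZ^\top=\alpha^2d\,(I+\tilde O(d^{-1/2}))$. Hence the own block of $o_j(0)$ is $\nu\chi_j+\tilde O(\varepsilon\nu)$.

The rest of the proof is deterministic on this event, and uniform in $j$, $I$ and $\eta\in[0,1]$.

Because $p$ decreases, $|\log a_k-\log a|$ is nonincreasing. Therefore $a_k/a$ and $a/a_k$ are $\tilde O(1)$. Also $r_k>0$, and for $s\le t$,
$$\exp\int_s^t\frac{r_k}2=\sqrt{\frac{a_k(t)}{a_k(s)}}=\tilde O\Big(\frac{b(t)}{b(s)}\Big).\tag{7}$$

**Step 2: The trajectory.** Let $\beta_k^*$ solve $\dot\beta_k^*=\frac12r_kS_k\beta_k^*$ with $\beta_k^*(0)=\beta_k(0)$. Its own block is $\sqrt{a_k}\,n_k$. Its other block shrinks and is $\tilde O(\alpha)$. We claim that on $[0,T]$,
$$\beta_k=\beta_k^*+\tilde O(\varepsilon b),\qquad o_i=o_i(0)+\tilde O(\varepsilon(b+\nu)).\tag{8}$$

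Work on the maximal initial interval where $\|\beta_k-\beta_k^*\|\le\sqrt\varepsilon\,b$ for all $k$. There $\beta_k=\tilde O(b)$, so (6) gives
$$\|\dot o_i\|\le\tilde O(\varepsilon)\big(b+\max_l\|o_l\|\big).$$
Grönwall's inequality proves the second part of (8) on this interval. In particular, $o_l=\tilde O(\nu+\varepsilon b)$ and $h_l=\tilde O(b+\nu)$.

Three errors are now $\tilde O(\varepsilon b)$, by (5):

- Replacing $h_l^\top S_kh_l$ by $\beta_k^\top S_k\beta_k$ inside $p$ changes $\mu_l$ by $\tilde O((b+\nu)^2(\nu+\varepsilon b))$.
- The weight of sample $j$ changes a sum normalized by $1/N$ by $\tilde O((b+\nu)/N)$.
- The terms of (6) that contain $E$ or $E'$ are $\tilde O(\varepsilon(b+\nu)/R)$.

It follows that
$$\frac1N\sum_{l\in(k,c)}\mu_l=2\big(p(\beta_k^\top S_k\beta_k)-c\big)S_k(\pi_{k,c}\beta_k+\bar o_{k,c})+\tilde O(\varepsilon b).\tag{9}$$
Summing the second equation of (6) over a group and using (9) gives $\|\dot{\bar o}_{k,c}\|\le\tilde O(\varepsilon)(b+\|\bar o_{k,c}\|)$. Thus the initial cancellation persists, and $\bar o_{k,c}=\tilde O(\varepsilon b)$. Summing (9) over $c$ then yields
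$$\dot\beta_k=F_k(\beta_k)+\tilde O(\varepsilon b),\qquad F_k(\beta)=\tfrac12\big(p(\beta^\top S_k\beta)-\rho\big)S_k\beta .$$

The reference $\beta_k^*$ satisfies the same approximate equation, because its margin is $a_k+\tilde O(\alpha^2)$. The Jacobian of $F_k$ is the symmetric matrix
$$\tfrac12(p-\rho)S_k+p'\,S_k\beta\beta^\top S_k .$$
Since $p'<0$, its largest eigenvalue on the segment from $\beta_k^*$ to $\beta_k$ is at most $r_k/2+\tilde O(\sqrt\varepsilon)$. Therefore
$$\frac d{dt}\|\beta_k-\beta_k^*\|\le\big(r_k/2+\tilde O(\sqrt\varepsilon)\big)\|\beta_k-\beta_k^*\|+\tilde O(\varepsilon b).$$
By (7), $\beta_k-\beta_k^*=\tilde O(\varepsilon b)$. This is eventually smaller than $\sqrt\varepsilon\,b/2$. The maximal interval is therefore all of $[0,T]$, which proves (8).

**Step 3: The response to deletion.** Write $\delta=N\,\partial/\partial\eta$. The solution is smooth in $\eta$, all derivatives vanish at time zero, and
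$$\delta\mu_l=w_l\,D\mu_{k_l,c_l}(h_l)(\delta\beta_{k_l}+\delta o_l)-N\mathbf 1_{l=j}\,\phi,\qquad \phi(t)=\mathbf 1_I(t)\,\mu_{k_j,c_j}(h_j).$$
Put $\Lambda=1+\nu/b(t_1)$, so that $\phi=\tilde O(\Lambda b)$.

By (5) and (8), $h_l=\sqrt{a_{k_l}}\,n_{k_l}+\tilde O(\varepsilon)$. Hence each Jacobian $D\mu$ is $\tilde O(1)$, and
$$\frac1N\sum_{l:k_l=k}w_l\,D\mu_{k,c_l}(h_l)=A_k+\tilde O(\varepsilon),\qquad A_k=\tfrac12r_kS_k+a_kp'(a_k)\,n_kn_k^\top .$$

Define the finite quantities
$$X=\sup_{t\le T}\max_k\frac{\|\delta\beta_k\|}{b},\qquad Y=\sup_{t\le T}\frac1{Nb}\sum_{l=1}^N\|\delta o_l\| .$$
We use an average in $Y$ because $\delta o_j$ itself can be large. With these definitions,
$$\frac1N\sum_l\|\delta\mu_l\|\le\tilde O(b)(X+Y+\Lambda).$$

Differentiate the second equation of (6), average the norms over training samples, and integrate. Since $b$ increases, we obtain $Y\le\tilde O(\varepsilon)(X+Y+\Lambda)$, and so $Y\le\tilde O(\varepsilon)(X+\Lambda)$. The first equation of (6) now gives
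$$\frac d{dt}\delta\beta_k=A_k\,\delta\beta_k-\mathbf 1_{k=k_j}\phi+\tilde O\big(\varepsilon b\,(X+\Lambda)\big).$$

Let $P_k(t,s)$ be the propagator of $A_k$. Since $A_k\preceq\frac12r_kI$, its norm is bounded by (7). Duhamel's formula gives $X\le\tilde O(\Lambda)+\tilde O(\varepsilon)X$, so $X=\tilde O(\Lambda)$. Applying the formula again,
$$\delta\beta_k(T)=-\mathbf 1_{k=k_j}\int_IP_k(T,t)\phi(t)\,dt+\tilde O(\varepsilon\Lambda).\tag{10}$$
For test points, (6) also gives $\delta o_i(T)=\tilde O(\varepsilon\Lambda)$.

**Step 4: The test loss.** At time $T$, a test point of type $k$ has preactivation $\beta_k+\zeta\beta_{\bar k}+o_i=u_k+\tilde O(\varepsilon)$. The chain rule therefore gives
$$\delta L=-\sum_k\langle q_k,\delta\beta_k(T)\rangle+\tilde O(\varepsilon\Lambda).\tag{11}$$

The matrices $A_k(t)$ are symmetric and commute, so $P_k$ is symmetric. On $n_k$, their eigenvalue is
$$\frac{r_k}2+a_kp'(a_k)=\frac d{dt}\log(r_k\sqrt{a_k}).$$
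On the rest of the own block it is $r_k/2$. Thus
$$P_k(T,t)\,q_k=\sqrt{\frac{a_k(T)}{a_k(t)}}\,\Big(\frac{r_k(T)}{r_k(t)}\,q_k^\parallel+q_k^\perp\Big).$$

For $k=k_j$ and $t\in I$, (8) shows that the own block of $\phi(t)$ is
$$2\big(p(a_k)-c_j\big)\big(\sqrt{a_k}\,n_k+\nu\chi_j\big)+\tilde O(\varepsilon\Lambda b).$$
Substitute these expressions into (10) and (11), and bound the error with (7). We find that $N\,dL/d\eta$ equals (2) up to $\tilde O(\varepsilon\Lambda)$, for every $\eta\in[0,1]$. Setting $\eta=0$ proves the claim for $Q_j^I$. Integrating over $\eta$ proves it for $\Delta_j^I$. ∎

## Appendix C. Proofs of the Detection Results

### A. Proof of Theorem 3

We treat $\Delta$. The argument for $Q$ is identical.

**Step 1: Normalization.** Extend $a$ to negative times, so that $a_k(t)=a(t+\tau_k)$ for some $\tau_k$. The ratio $a_k(0)/a(0)$ is a chi-square variable with $m$ degrees of freedom, divided by $m$. The growth rate of $\log a$ is at least $p(1)-1/5>0$ while $a\le1$. The vectors $n_k$ are independent and uniform on the sphere, and $m\ge2$.

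Hence the event
$$|\tau_k|\le C_0,\qquad \sin\angle(n_k,n_{\bar k})\ge1/C_0\qquad\text{for all }k$$
has probability arbitrarily close to one when $C_0$ is large, uniformly far along the sequence. It suffices to work on this event. Constants in $O(\cdot)$ and $\asymp$ may now depend on $C_0$.

By (1), the functions $\log a$, $\log p(a)$ and $\log r$ are $1$-Lipschitz in time. So $a_k\asymp a$, $p(a_k)\asymp p(a)$ and $r_k\asymp r$. Also $G\ge1/e$.

Next, $\frac d{dt}e^a\le a\le T+1$. This gives $a(T)=O(\log\Gamma)$ and $1/p(a(T))=O(\Gamma^2)$. Since $\zeta\log\Gamma\to0$, we have $\|u_k\|^2=a_k(T)+o(1)$. The definition of $q_k$ then yields
$$\langle q_k,n_k\rangle\asymp p(a(T))\sqrt{a(T)},\qquad \|q_k^\perp\|\asymp\zeta\,p(a(T))\sqrt{a(T)}.$$

Put $\kappa_k=2\sqrt{a_k(T)}\langle q_k,n_k\rangle$ and $\psi_k=q_k^\perp/\langle q_k,n_k\rangle$. The four numbers $\kappa_k$ are positive and comparable, with $1/\kappa_k=O(\Gamma^2)$. Also $\|\psi_k\|\asymp\zeta$. With $\nu=\alpha R$ and $k=k_j$, Theorem 2 becomes
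$$\begin{aligned}\frac{N\Delta_j^I}{\kappa_k}={}&\int_I(p(a_k)-c_j)\frac{r_k(T)}{r_k(t)}\,dt\\&+\int_I(p(a_k)-c_j)\frac\nu{\sqrt{a_k}}\Big\langle\frac{r_k(T)}{r_k(t)}n_k+\psi_k,\ \chi_j\Big\rangle dt+O\Big(\varepsilon\Gamma^{K+2}\Big(1+\frac\nu{\sqrt{a(t_1)}}\Big)\Big).\end{aligned}\tag{12}$$
With probability tending to one, the components of every $\chi_j$ in the directions of $n_k$ and $\psi_k$ are $O(\sqrt{\log N})$. Condition (3) implies $\varepsilon\Gamma^{K+4}\to0$.

**Step 2: Late windows.** Let $I=[t_1,T]$ with $t_*\le t_1\le T-1$. On $I$ we have $a\ge1$, and $\nu\le\varepsilon$. The second line of (12) is therefore $O(\varepsilon\Gamma^{K+2})=o(\Gamma^{-2})$.

The first integrand has constant sign, and $r_k(T)/r_k(t)\ge1/e$ on $[T-1,T]$. For a flipped sample, its integral is at most $-1/(2e)$. For a clean sample, its integral is at least $p(a_k(T))/e$, which is bounded below by a constant times $\Gamma^{-2}$. This proves (a).

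**Step 3: Windows that start at zero.** Let $I=[0,t_2]$ with $t_2\ge1$. Define $t_\alpha$ by $a(t_\alpha)=\alpha$. Since $m\alpha\to0$, eventually $t_\alpha\ge1$.

After $t_\alpha$, we have $\nu/\sqrt{a_k}=O(R\sqrt\alpha)=O(\varepsilon)$. That part of the second integral in (12) is $O(\varepsilon\Gamma^2)$. Before $t_\alpha$, we have $p(a_k)-c_j=\frac12(1-2c_j)+O(\alpha)$ and $r_k\in[\frac14,\frac12]$. Define
$$v_k=\int_0^{\min\{t_2,t_\alpha\}}\frac\nu{2\sqrt{a_k(t)}}\Big(\frac{r_k(T)}{r_k(t)}n_k+\psi_k\Big)dt .$$
This vector depends only on the initialization. The factor $\nu/\sqrt{a_k}$ starts at order $R/\sqrt m$ and decays at a rate in $[\frac18,\frac14]$. Since $n_k\perp\psi_k$, it follows that $\|v_k\|\asymp H$.

The errors total $O(\varepsilon\Gamma^{K+2}(1+R/\sqrt m))$. By (3) and $G\ge1/e$, this is $o(G+H)$. So, uniformly in $j$,
$$\frac{N\Delta_j^I}{\kappa_k}=\int_I(p(a_k)-c_j)\frac{r_k(T)}{r_k(t)}\,dt+(1-2c_j)\langle v_k,\chi_j\rangle+o(G+H).\tag{13}$$

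**Step 4: Chance.** Suppose $G/H\to0$. The integral in (13) is $O(G)$, so uniformly in $j$,
$$\frac{N\Delta_j^I}{\kappa_1H}=\frac{\kappa_{k_j}}{\kappa_1H}\big\langle v_{k_j},(1-2c_j)\chi_j\big\rangle+o(1).$$

Condition on the initialization and the flips. The pairs $(k_j,(1-2c_j)\chi_j)$ are i.i.d., and their law does not depend on the flips. The leading terms are thus i.i.d. from a mixture of four centered Gaussians with variances of order one.

Both the flipped group and the clean group have size tending to infinity in probability. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution functions of the leading terms in both groups approach that of the mixture uniformly. The mixture has bounded density, so the $o(1)$ perturbation does not affect this conclusion. This proves (b).

**Step 5: Recovery.** Let $I=[0,T]$ and suppose $G/(H\sqrt{\log N})\to\infty$. The last two terms of (13) are then $o(G)$, uniformly in $j$. The integral is nonnegative for clean samples. For flipped samples it is at most $-c_0G$, for a constant $c_0>0$. Since the $\kappa_k$ are comparable, every flipped sample scores below every clean sample. This proves (c). ∎

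### B. Proof of Corollary 4

Here $t_*\asymp\log R$, $\Gamma=O(R^A)$ and $\varepsilon\le2R^{3-B/2}$. The choice of $B$ gives (3), and the other hypotheses of Theorem 3 are immediate. Part (a) handles the last window.

Put $\mathcal J(T)=\int_0^Tdt/r(t)$, so that $G=r(T)\mathcal J(T)$. This function increases, and $\mathcal J(t_*)\asymp\log R$. When $\zeta=0$, we have $G/H=\sqrt m\,\mathcal J(T)/R$.

*First row.* Equation (1) has a stable equilibrium at $\log\frac{1-\rho}\rho$, with linearized rate $-\lambda$. Hence $r(t)\asymp e^{-\lambda(t-t_*)}$ for $t\ge t_*$, and
$$\mathcal J(T)\asymp\log R+e^{\lambda(T-t_*)}.$$
Parts (b) and (c) give the two entries.

*Second row.* Write $u=t-t_*\ge0$. While $p(a)\ge2\rho$, we have $r\asymp e^{-a}$, and integrating (1) gives $1+u\asymp e^a/a$. Thus $1/r\asymp(1+u)\log(2+u)$. In particular, the condition $p(a)\ge2/R$ persists for $u\le R^{2/3}$. In that range,
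$$\mathcal J(t_*+u)\asymp\log R+u^2\log(2+u).$$
So $\mathcal J(T)=o(R)$ when $T\le R^{1/2-\gamma}$. By monotonicity, $\mathcal J(T)/(R\sqrt{\log N})\to\infty$ when $T\ge R^{1/2+\gamma}$. Parts (b) and (c) again give the two entries.

*Third row.* The estimates for the first row give $G=O(\log R)$, uniformly in $T$. Meanwhile $H\ge\sqrt{R/m}$. Hence $G/H\to0$, and part (b) applies throughout the range. ∎
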